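# PDE snapshots, grid refinement, and the sampling threshold of $\ell^1$ recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a periodic field from $m$ random noiseless samples on a grid of $D$ points, by Fourier $\ell^1$ minimization with a residual tolerance. Iosevich, Iosevich, Palsson and Yavicoli bounded the Fourier ratio
$$FR(g)=\frac{\|\widehat g\|_1}{\|\widehat g\|_2}$$
of wave and heat snapshots and deduced that $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log D)$ samples give relative error $O(\varepsilon)$. We determine how far this can be improved, for the same program, when the field and the accuracy are fixed and the grid is refined.

For every real field with an absolutely convergent Fourier series, a fixed relative tolerance in $(0,1)$, and $m/\log D\to\kappa\in(0,\infty)$, we describe the limiting reconstruction by a deterministic variational problem. There is an explicit threshold $\kappa_*$, given in terms of the Bessel function $I_0$. Above it the error tends to the tolerance, and below it the error stays strictly larger. Every limit has $O(1+\kappa)$ Fourier modes and is constant if $\kappa<1/\log4$, so smoothing cannot remove the factor $\log D$.

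Letting $\varepsilon\to0$ after refining the grid, we find the worst-case budget for heat snapshots with its sharp constant. For three-dimensional wave snapshots of $C^3$ data the budget has order $\varepsilon^{-3/4}\log D$, compared with $\varepsilon^{-1}\log D$ for the data themselves.

## 1. Introduction

The aim of this paper is to find the true sampling requirement of the reconstruction method in [IIPY]. That paper shows that fixed-time wave and heat snapshots, discretized on a grid of $D=N^d$ points, have Fourier ratio at most some $r$ independent of $N$. It concludes that
$$m=C\,\frac{r^2}{\varepsilon^2}\log^2(r/\varepsilon)\log D \tag{1.1}$$
random samples suffice for $\ell^1$ recovery with relative error $O(\varepsilon)$. We ask whether the remaining dependence on the grid is real, and what should replace the coefficient of $\log D$.

The Fourier ratio was developed in [A+] and applied to discretized smooth functions in [IPY, AHIMP]. The recovery theory originates in [CRT]. The best general estimate we know is due to Burstein, Iosevich and Krause [BIK]. In particular it removes one factor $\log(r/\varepsilon)$ from (1.1), uniformly over signals and at finite $N$. Lower bounds for restricted isometry, such as that of [BLM], concern all sparse spectra at once. They do not decide what happens to one smooth field.

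For Gaussian measurements, sharp thresholds are due to Donoho and Tanner [DT] and Wainwright [Wa]. The ability of many Gaussian columns to interpolate data cheaply is studied in [Wo, WDY]. The columns in our problem are dependent characters, and the threshold turns out to have a non-Gaussian form. It depends on the phases of the Fourier coefficients as well as on their moduli.

Our guiding idea comes from Dyer, Füredi and McDiarmid [DFM]: the convex hull of exponentially many independent random points is governed by a large deviation rate function. To transfer this idea to characters we use a version of the classical Riesz product and a truncated second moment argument.

### 1.1. Wave equation motivation

The solution of $u_{tt}=\Delta u$ on $\mathbb T^3$ with $u(\cdot,0)=0$ and $u_t(\cdot,0)=f$ is $U_tf$, where
$$\widehat{U_tf}(k)=\frac{\sin 2\pi t|k|}{2\pi|k|}\,\widehat f(k)\quad(k\ne0),\qquad \widehat{U_tf}(0)=t\widehat f(0).$$
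In [IIPY] the benefit of propagation is expressed by comparing two sufficient sample sizes: about $N^2$ for $f$, and a polylogarithmic number for $U_tf$. With matching lower bounds we can compare the actual requirements. For $C^3$ data both are proportional to $\log D$, and propagation lowers the worst-case coefficient from order $\varepsilon^{-1}$ to order $\varepsilon^{-3/4}$.

### 1.2. Heat equation motivation

The heat snapshot $H_tf$ has coefficients $e^{-4\pi^2t|k|^2}\widehat f(k)$. At accuracy $\varepsilon$ it is carried by about
$$n_t(\varepsilon)=\omega_d\Big(\frac{\log(1/\varepsilon)}{4\pi^2t}\Big)^{d/2} \tag{1.2}$$
modes, where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. These modes do not move as the grid is refined, so one might hope for a budget independent of $N$. We show that in the worst case each of them costs $(1+o(1))\log D$ samples.

### 1.3. Outlook: accuracy that varies with the grid

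In all our theorems $N\to\infty$ with the field and the accuracy fixed. The upper bounds hold for each field separately, with probability tending to one. They therefore complement the uniform estimates of [BIK]. We do not determine the threshold when $\varepsilon$ tends to zero together with $1/N$.

### 1.4. Organization and main results

Section 2 describes the mechanism and Section 3 fixes notation. Section 4 contains the four main results:

- Theorem 4.2 describes the limiting reconstruction.
- Theorem 4.4 gives the exact threshold for each field.
- Theorem 4.5 bounds the number of modes that can be recovered.
- Theorem 4.9 gives the worst-case budgets.

The proofs are in Section 5.

## 2. Imaging viewpoint: refinement creates competing explanations

We give an informal picture, which the proofs do not use. Refining the grid adds frequencies to the dictionary. When $m$ is proportional to $\log D$, the dictionary is exponentially large in $m$, and some high frequencies correlate with the data by chance. Averages of them can reproduce part of a smooth field on the sensors at a lower $\ell^1$ cost than the field's own modes. These averages are negligible in mean square on the whole grid. Whatever they explain on the sensors is therefore missing from the reconstructed image.

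This cost belongs to the unweighted program. Least squares on a fixed set of low modes converges whenever $m\to\infty$, by the law of large numbers. Weighted $\ell^1$ minimization [RW] is another way to penalize high frequencies.

## 3. Notation and discrete Fourier transform

Let $G_N=(N^{-1}\mathbb Z/\mathbb Z)^d\subset\mathbb T^d$, $D=N^d$, and $e_k(x)=e^{2\pi ik\cdot x}$. The sample set $X$ is a uniformly random $m$-element subset of $G_N$. Fields are real-valued and logarithms are natural. "With high probability" means with probability tending to one as $N\to\infty$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbb T^d)$. A subscript $N$ or $X$ means that the integral is replaced by the average over $G_N$ or $X$. For $q$ on $G_N$ set
$$\widehat q(k)=\langle q,e_k\rangle_N,\qquad \|q\|_A=\sum_{k\in\mathbb Z_N^d}|\widehat q(k)|.$$
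On the torus, $A(\mathbb T^d)$ consists of the $F$ with $\|F\|_A=\sum_{k\in\mathbb Z^d}|\widehat F(k)|<\infty$, and $FR(F)=\|F\|_A/\|F\|_2$. Restriction to the grid does not increase $\|\cdot\|_A$. The indicator of a grid point has $A$-norm one. The $C^j$ norm is the largest supremum norm of a derivative of order at most $j$.

Let $\widetilde k\in[-N/2,N/2)^d$ represent $k\in\mathbb Z_N^d$. Uniform approximation by trigonometric polynomials shows that, for continuous $w$,
$$\max_k|\langle w,e_k\rangle_N-\widehat w(\widetilde k)|\to0. \tag{3.1}$$

An *atom* of frequency $k$ is a function $v(x)=\cos2\pi(k\cdot x+\alpha)$. It satisfies $\|v\|_A\le1$. Grouping $k$ with $-k$ writes every real $q$ on $G_N$ as
$$q=\sum_ic_iv_i,\qquad c_i>0,\qquad \sum_ic_i=\|q\|_A. \tag{3.2}$$
Here the frequencies satisfy $k_i\ne\pm k_j$ for $i\ne j$, so the atoms are orthogonal on $G_N$.

The reconstruction program, with tolerance $\tau_N\ge0$, is
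$$\min_{q:G_N\to\mathbb R}\|q\|_A\qquad\text{subject to}\qquad\|q-F\|_X\le\tau_N. \tag{P}$$
Relative accuracy $\varepsilon$ corresponds to $\tau_N=\varepsilon\|F\|_N$ or $\tau_N=\varepsilon\|F\|_X$. This is the normalization of the relative-error implementation in [IIPY, §5.1]. The theorem statements there compare an average over $X$ with a sum over the grid, which, read literally, makes $q=0$ feasible for large $N$. We average on both sides.

Finally, put
$$\Lambda(u)=\log I_0(u)=\log\int_0^1e^{u\cos2\pi\varphi}\,d\varphi.$$

## 4. Main theorems

In Sections 4.1–4.3 we assume that
$$F\in A(\mathbb T^d),\qquad 0<\tau<\|F\|_2,\qquad \frac m{\log D}\to\kappa\in(0,\infty),\qquad \tau_N\to\tau\ \text{in probability}. \tag{4.1}$$

### 4.1. The limiting reconstruction

For real $\theta\in L^2(\mathbb T^d)$ define
$$\Phi(\theta)=\inf_{\beta>0}\frac1\beta\Big(\frac1\kappa+\int_{\mathbb T^d}\Lambda(\beta\theta)\Big), \tag{4.2}$$
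and consider the problem
$$V=\max\big\{\langle\theta,F\rangle-\tau\|\theta\|_2:\ \|\widehat\theta\|_\infty\le1,\ \Phi(\theta)\le1\big\}. \tag{4.3}$$
By Lemmas 5.2 and 5.3, the maximizer $\theta$ is unique, nonzero and continuous, and its infimum in (4.2) is attained at a unique $\beta$. Set
$$R=\Lambda'(\beta\theta),\qquad\mu=\tau/\|\theta\|_2,\qquad E=\{k\in\mathbb Z^d:|\widehat\theta(k)|=1\}.$$
The set $E$ is finite and symmetric.

**Definition 4.1 (Limit set).** Let $\mathcal Q$ be the set of real trigonometric polynomials $Q$ such that
$$\langle\theta,Q\rangle=\|Q\|_A,\qquad F=Q+\rho R+\mu\theta \tag{4.4}$$
for some $\rho\ge0$, where we require $\rho=0$ if $\Phi(\theta)<1$.

The first condition places the spectrum of $Q$ in $E$. In the second, $\mu\theta$ is the residual allowed by the tolerance and $\rho R$ is the part explained by high frequencies.

**Theorem 4.2 (Limit of $\ell^1$ recovery).** *Assume (4.1). Then $\mathcal Q$ is nonempty, and the minimum in (P) tends to $V$ in probability. For each $\delta>0$, with high probability every minimizer $q$ satisfies*
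$$\inf_{Q\in\mathcal Q}\|q-Q\|_N\le\delta.$$

**Remark 4.3.** The set $\mathcal Q$ is a point or a compact segment. It is a point unless $\Phi(\theta)=1$ and $R$ is a trigonometric polynomial.

For a heat snapshot it is always a point. Otherwise, since $F$ is entire, (4.4) makes $\theta$ entire, with $I_0'(\beta\theta)=R\,I_0(\beta\theta)$. Thus $\beta\theta$ omits the infinitely many simple zeros of $I_0$ and is constant by Picard's theorem. But then $|\theta|\le1$, and Lemma 5.2 gives $\Phi(\theta)=\langle\theta,R\rangle<1$.

### 4.2. The exact threshold for each field

Let $\lambda>0$ be the unique solution of $\sum_k\min(\lambda^2,|\widehat F(k)|^2)=\tau^2$. Define
$$\widehat{\theta_0}(k)=\frac{\widehat F(k)}{\max(\lambda,|\widehat F(k)|)},\qquad S=F-\lambda\theta_0,\qquad s=\|\theta_0\|_2^2=\frac{\tau^2}{\lambda^2}.$$
Thus $S\neq0$ is obtained by soft thresholding the coefficients of $F$ at level $\lambda$, and $\|F-S\|_2=\tau$. Define $\kappa_*=\kappa_*(F,\tau)\in[0,\infty)$ by
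$$\frac1{\kappa_*}=\sup_{\beta>0}\Big\{\beta-\int_{\mathbb T^d}\log I_0\big(\beta\theta_0(x)\big)\,dx\Big\}. \tag{4.5}$$

**Theorem 4.4 (Sharp sampling threshold).** *Assume (4.1).*

1. *If $\kappa>\kappa_*$, then $\|q-S\|_N\to0$ and $\|q-F\|_N\to\tau$ in probability, uniformly over the minimizers $q$ of (P).*
2. *If $\kappa<\kappa_*$, there is $c=c(F,\tau,\kappa)>0$ such that with high probability every minimizer satisfies $\|q-F\|_N\ge\tau+c$.*

*Moreover, with $\varepsilon=\tau/\|F\|_2$,*
$$\kappa_*<s\le\Big(1+\frac{FR(F)-1}{\varepsilon}\Big)^2. \tag{4.6}$$

For a fixed field, (1.1) can therefore be replaced by $r^2\varepsilon^{-2}\log D$, with constant one.

### 4.3. A lower bound for every field

**Theorem 4.5 (Number of recovered modes).** *There is an absolute constant $C_0$ such that, under (4.1), every $Q\in\mathcal Q$ has at most $\max(1,C_0\kappa)$ nonzero Fourier coefficients. If $\kappa<1/\log4$, every $Q\in\mathcal Q$ is constant. If $\tau<\|F-\widehat F(0)\|_2$, then*
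$$\kappa_*\ge\max\Big(\frac1{\log4},\ \frac{\#\{k:|\widehat F(k)|\ge\lambda\}}{C_0}\Big). \tag{4.7}$$

However smooth $F$ is, the limiting error is thus at least the error of its best approximation by $\max(1,C_0\kappa)$ modes.

**Remark 4.6 (Phases matter).** Let $d=1$ and $F=\sum_{0<|k|\le n/2}\pm e_k$, where $n$ is even and the signs are even in $k$. Then $\theta_0=F$ and $s=n$. For the signs of Lemma 5.7, inequalities (4.6) and (5.7) give $\kappa_*=(1+o(1))n$.

If all signs are positive, then $\int F^4\ge cn^3$. Taking $\beta=2/n$ in (4.5), and using $\Lambda(u)\le u^2/4-cu^4$ on $[-2,2]$, gives $\kappa_*\le(1-c')n$. Hence no function of $|\widehat F|$ and $\tau$ gives the exact threshold.

### 4.4. The recovery window under sensor loss

The preceding theorems apply directly to the sensor loss model of [IIPY, §4.4].

**Corollary 4.7.** *Let $f\in L^2(\mathbb T^d)$ be nonzero with mean zero, and let $0<\varepsilon<1$ and $a,\kappa_0>0$. Fix $t>0$. Apply (P) to $F=H_tf$ with tolerance $\tau=\varepsilon\|F\|_2$ and $\lceil\kappa_0e^{-at}\log D\rceil$ sensors.*

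*The relative error tends in probability to $\varepsilon$ if $\kappa_0e^{-at}>\kappa_*(F,\tau)$. With high probability it exceeds $\varepsilon$ by a fixed amount if $\kappa_0e^{-at}<\kappa_*(F,\tau)$, and it is at least $1-o(1)$ if $t>a^{-1}\log(\kappa_0\log4)$.*

### 4.5. Optimal budgets for wave and heat snapshots

**Definition 4.8 (Worst-case budget).** Fix $K>1$. Let $\mathcal F$ be a class of nonzero fields in $A(\mathbb T^d)$, and let $0<\varepsilon<1$. We define $B(\mathcal F,\varepsilon)$ as the infimum of the $\kappa>0$ with the following property. For each $F\in\mathcal F$, if $m=\lceil\kappa\log D\rceil$ and $\tau_N=\varepsilon\|F\|_2$, then with high probability every minimizer of (P) satisfies
$$\|q-F\|_N\le K\varepsilon\|F\|_2.$$

The PDE classes below are defined by the norm ratios that enter the bounds of [IIPY]. The zero field is excluded from each class.

**Theorem 4.9 (Optimal budgets).** *Fix $K>1$ and $t>0$. As $\varepsilon\to0$, with all other parameters fixed, the following hold.*

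1. ***Heat snapshots.*** *If $d\ge1$, $M>1$ and $\mathcal F=\{H_tf:\|f\|_{C^2}\le M\|H_tf\|_2\}$, then*
$$B(\mathcal F,\varepsilon)=(1+o(1))\,\omega_d\Big(\frac{\log(1/\varepsilon)}{4\pi^2t}\Big)^{d/2}.$$
2. ***Wave snapshots.*** *If $d=3$, $M>1/t$ and $\mathcal F=\{U_tf:\|f\|_{C^3}\le M\|U_tf\|_2\}$, then $B(\mathcal F,\varepsilon)\asymp\varepsilon^{-3/4}$.*
3. ***Initial data.*** *If $d=3$, $M>1$ and $\mathcal F=\{f:\|f\|_{C^3}\le M\|f\|_2\}$, then $B(\mathcal F,\varepsilon)\asymp\varepsilon^{-1}$.*
4. ***Bounded Fourier ratio.*** *If $d\ge1$, $r>1$ and $\mathcal F=\{F:FR(F)\le r\}$, then $B(\mathcal F,\varepsilon)\asymp(r-1)^2\varepsilon^{-2}$, with constants depending only on $K$.*

*The lower bounds hold for every choice of tolerance $\tau_N\ge0$. This includes exact interpolation and tolerances chosen after seeing the data.*

By part 4, the power $\varepsilon^{-2}$ in (1.1) is the best that follows from the Fourier ratio alone. Parts 1 and 2 measure how much more the equations provide.

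## 5. Proofs

There are two probabilistic ingredients. Proposition 5.4 constructs cheap interpolants, and Lemma 5.5 limits how unusual a frequency can look on $X$. They meet at the same entropy $1/\kappa$.

Since $m^2=o(D)$, independent uniform points $x_1,\dots,x_m\in G_N$ are distinct with high probability. Conditioned on being distinct, they form a uniform subset. We may therefore use independent points throughout.

### 5.1. The variational problem

Let $p_u(\varphi)=\exp(u\cos2\pi\varphi-\Lambda(u))$, a probability density on $\mathbb T$. Under $p_u$, the variable $\cos2\pi\varphi$ has mean $\Lambda'(u)$ and variance $\Lambda''(u)\in(0,1]$. The relative entropy of $p_u$ is
$$J(u)=\int p_u\log p_u=u\Lambda'(u)-\Lambda(u).$$
Since $J'(u)=u\Lambda''(u)$, the function $J$ increases strictly with $|u|$ and satisfies $0\le J(u)\le u^2/2$. As $u\to\pm\infty$ the density concentrates at a point. Hence $J(u)\to\infty$, and $\Lambda'$ maps $\mathbb R$ bijectively onto $(-1,1)$.

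**Lemma 5.1 (Bounds for $\Lambda$).** *For $u\in\mathbb R$ and $|y|<1$,*
$$uy+\log(1-y^2)\le\Lambda(u)\le u^2/4, \tag{5.1}$$
*and the upper bound is strict for $u\neq0$. In particular, $J(u)\le-\log(1-\Lambda'(u)^2)$.*

*Proof.* The upper bound follows from $I_0(u)=\sum_j(u^2/4)^j/(j!)^2$.

For the lower bound use the Poisson kernel $P(\varphi)=(1-y^2)/|1-ye^{2\pi i\varphi}|^2$. Under $P$ the mean of $\cos2\pi\varphi$ is $y$. Since $\log|1-yz|$ is harmonic in the disc, $\int P\log P=-\log(1-y^2)$. Jensen's inequality gives $\Lambda(u)\ge uy-\int P\log P$. The last assertion is the case $y=\Lambda'(u)$. ∎

**Lemma 5.2 (The functional $\Phi$).** *For nonzero $\theta\in L^2$, the infimum in (4.2) is attained exactly at the $\beta$ for which $\int J(\beta\theta)=1/\kappa$. With $R_\theta=\Lambda'(\beta\theta)$ we have $\Phi(\theta)=\langle\theta,R_\theta\rangle$. The functional $\Phi$ is convex and $1$-Lipschitz on $L^2$, and it is differentiable at $\theta\neq0$ with gradient $R_\theta$.*

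*Proof.* The derivative in $\beta$ of the expression in (4.2) is $\beta^{-2}(\int J(\beta\theta)-1/\kappa)$. The integral increases continuously and strictly from $0$ to $\infty$. This identifies the minimizing $\beta$, and substitution gives the formula for $\Phi(\theta)$.

By convexity, $\Lambda(\beta'\psi)\ge\beta'\psi R_\theta-J(\beta\theta)$ for all $\psi\in L^2$ and $\beta'>0$. Hence $\Phi(\psi)\ge\langle\psi,R_\theta\rangle$. So $\Phi$ is the supremum of the linear functionals $\langle\cdot,R_\theta\rangle$, each of norm at most one. Using $\Lambda''\le1$ for the upper bound, we obtain
$$0\le\Phi(\theta+\psi)-\Phi(\theta)-\langle\psi,R_\theta\rangle\le\tfrac\beta2\|\psi\|_2^2.\qquad∎$$

**Lemma 5.3 (The maximizer).** *Problem (4.3) has a unique maximizer $\theta$, which is nonzero and continuous. The set $\mathcal Q$ is nonempty, and every pair $(Q,\rho)$ in Definition 4.1 satisfies $V=\|Q\|_A+\rho$.*

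*Proof.* The feasible set is closed and convex. On it the objective is continuous, concave, and at most $\|F\|_A-\tau\|\theta\|_2$. A maximizer therefore exists by weak compactness. Small positive multiples of $F$ show that $V>0$, so $\theta\ne0$. Two maximizers must give equality in the triangle inequality for $\|\cdot\|_2$, so they are positive multiples of each other. By homogeneity of the objective they coincide.

Since $\widehat\theta\in\ell^2$, we have $\sup_{k\notin E}|\widehat\theta(k)|<1$. Near $\theta$, only the constraints indexed by $E$ and the constraint on $\Phi$ matter. For $k\in E$ the gradient of $|\widehat\theta(k)|$ is the atom $v_k=\operatorname{Re}(\widehat\theta(k)e_k)$, and $\langle\theta,v_k\rangle=1$. The origin is strictly feasible, so the Lagrange multiplier rule gives
$$F-\mu\theta=\sum_{k\in E}c_kv_k+\rho R,$$
where $c_k,\rho\ge0$ and $\rho=0$ if $\Phi(\theta)<1$. For $Q=\sum c_kv_k$ we have
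$$\|Q\|_A\le\sum c_k=\langle\theta,Q\rangle\le\|Q\|_A.$$
Thus $Q\in\mathcal Q$.

The map $u\mapsto\mu u+\rho\Lambda'(\beta u)$ is a homeomorphism of $\mathbb R$, and $F-Q$ is continuous. Hence $\theta$ is continuous. Pairing (4.4) with $\theta$ gives $V=\|Q\|_A+\rho$. ∎

### 5.2. Resonances and aliasing

A pair $(k,k')\in(\mathbb Z_N^d)^2$ is *$L$-resonant* if
$$ak+a'k'\equiv z\pmod N$$
for some integers $(a,a')\ne(0,0)$ and $z\in\mathbb Z^d$ with $|a|,|a'|,|z|_\infty\le L$. A single frequency $k$ is $L$-resonant if there is such a relation with $a'=0$.

For $a\ne0$, an equation $ak\equiv c$ has at most $|a|^d$ solutions. Hence there are $O_{L,d}(1)$ resonant frequencies and $O_{L,d}(D)$ resonant pairs. Each nonresonant frequency belongs to $O_{L,d}(1)$ resonant pairs.

Suppose that $(k,k')$ is not $L$-resonant and $N>L$. Checking monomials gives
$$\frac1D\sum_{x\in G_N}H(x,k\cdot x+\alpha,k'\cdot x+\alpha')=\int_{\mathbb T^{d+2}}H \tag{5.2}$$
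for every trigonometric polynomial $H$ of degree at most $L$ in each variable. The analogous identity holds for one nonresonant frequency.

### 5.3. Interpolation by high frequencies

**Proposition 5.4 (Cheap interpolants).** *Let $m/\log D\to\kappa$, let $u$ be continuous with $\int J(u)<1/\kappa$, and put $Y=\Lambda'(u)$. For every $\delta>0$, with high probability there is a real $\nu$ on $G_N$ such that*
$$\|\nu\|_A\le1+\delta,\qquad\max_X|\nu-Y|\le\delta.$$
*If $Y$ is a trigonometric polynomial, we may require $\nu=Y$ on $X$.*

*Proof.* Fix $h$ with $\int J(u)<h<1/\kappa$. On $(\mathbb T^{d+1})^m$ consider the probability density
$$\Pi(\mathbf x,\boldsymbol\varphi)=\prod_{j=1}^mp_{u(x_j)}(\varphi_j).$$
Under $\Pi$, the logarithms of the factors are independent and bounded, with mean $\int J(u)$. Hoeffding's inequality gives $\int\Pi\,\mathbf 1_{\{\Pi>e^{mh}\}}\le e^{-cm}$ for some $c>0$.

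Fix $L\ge1$. Let $\mathcal K$ denote convolution with the Fejér kernel of degree $L$ in every variable, and set
$$W=\mathcal K\big(\Pi\,\mathbf 1_{\{\Pi\le e^{mh}\}}\big),\qquad Y_L=\frac L{L+1}\mathcal KY.$$
Then $0\le W\le\min(e^{mh},\mathcal K\Pi)$. The product structure gives, for all $\mathbf x$ and $j$,
$$\int\mathcal K\Pi\,d\boldsymbol\varphi=1,\qquad\int(\mathcal K\Pi)\cos2\pi\varphi_j\,d\boldsymbol\varphi=Y_L(x_j). \tag{5.3}$$
The function $\eta(\mathbf x)=\int(\mathcal K\Pi-W)\,d\boldsymbol\varphi$ takes values in $[0,1]$, and $\int\eta\le e^{-cm}$.

By Section 5.2, a greedy choice gives a set $\Gamma\subset\mathbb Z_N^d$ with $|\Gamma|\ge c_{L,d}D$ in which no element and no pair of distinct elements is $4L$-resonant. Now let $\mathbf x$ be the random sample. For $k\in\Gamma$ and $1\le j\le m$ put
$$W_k=W\big(\mathbf x,(k\cdot x_i)_{i\le m}\big),\qquad Z_k^0=W_k-1,\qquad Z_k^j=W_k\big(\cos2\pi k\cdot x_j-Y_L(x_j)\big).$$

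For $k\ne k'$, the product $Z_k^jZ_{k'}^j$ is a trigonometric polynomial of degree at most $4L$ in each of the variables $x_i$, $k\cdot x_i$, $k'\cdot x_i$. By independence and (5.2), its expectation is the corresponding Lebesgue integral. For $j\ge1$, (5.3) then yields
$$\mathbb E\,Z_k^jZ_{k'}^j=\int\Big(\int W\,\big(\cos2\pi\varphi_j-Y_L(x_j)\big)\,d\boldsymbol\varphi\Big)^2d\mathbf x\le4\int\eta^2\le4e^{-cm}.$$
For $j=0$ the expectation is $\int\eta^2$. Also $\mathbb EW_k\le1$, so $\mathbb E(Z_k^j)^2\le4e^{mh}$. Therefore
$$\mathbb E\Big(\frac1{|\Gamma|}\sum_{k\in\Gamma}Z_k^j\Big)^2\le4e^{-cm}+\frac{4e^{mh}}{|\Gamma|}\qquad(0\le j\le m).$$
Since $h<1/\kappa$, this is exponentially small in $m$.

It follows that $\nu_0(x)=|\Gamma|^{-1}\sum_kW_k\cos2\pi k\cdot x$ satisfies, in probability,
$$\|\nu_0\|_A\le\frac1{|\Gamma|}\sum_kW_k\to1,\qquad\sum_{j=1}^m|\nu_0(x_j)-Y_L(x_j)|\to0.$$
Correcting $\nu_0$ at the points of $X$ gives $\nu$ with $\nu=Y_L$ on $X$ and $\|\nu\|_A\le1+o(1)$. Finally, $Y_L\to Y$ uniformly as $L\to\infty$, which proves the first assertion. If $Y$ is a trigonometric polynomial, then $\|Y-Y_L\|_A\to0$, and we add $Y-Y_L$ to $\nu$. ∎

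### 5.4. Entropy bounds and extremal atoms

**Lemma 5.5 (Entropy bound).** *Let $m/\log D\to\kappa$. There are sets of samples $\Omega_N$, with $\mathbb P(\Omega_N)\to1$, that have the following property.*

*Let $N\to\infty$ along a subsequence, with $X\in\Omega_N$ and with $k,k',\alpha,\alpha'$ depending arbitrarily on $N$. Suppose that the law of $(x,k\cdot x+\alpha,k'\cdot x+\alpha')$ converges weakly to $\pi$ for $x$ uniform on $X$, and to $\pi_0$ for $x$ uniform on $G_N$. Then for every continuous real $H$ on $\mathbb T^{d+2}$,*
$$\int H\,d\pi\le\frac\ell\kappa+\log\int e^H\,d\pi_0 \tag{5.4}$$
*with $\ell=2$. One may take $\ell=1$ if the pair $(k,k')$ is $L$-resonant for a fixed $L$, and $\ell=0$ if each of $k,k'$ is.*

*If, for an admissible $\ell$, we have $\int e^Hd\pi_0=1$ and $\int H\,d\pi=\ell/\kappa$, then $\pi=e^H\pi_0$.*

*Proof.* Fix $H$, $L$ and $\delta>0$. For fixed frequencies and phases, Markov's inequality shows that
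$$\operatorname{avg}_XH\le\frac\ell\kappa+\delta+\log\operatorname{avg}_{G_N}e^H$$
fails with probability at most $e^{-m(\ell/\kappa+\delta)}$. There are $O_{L,d}(D^\ell)$ pairs of the relevant kind. By uniform continuity, a finite net of phases independent of $N$ suffices, at the cost of another $\delta$. The union bound tends to zero.

A diagonal argument over $L$, $\delta$ and a countable dense set of functions $H$ produces $\Omega_N$ and proves (5.4).

For the last assertion, apply (5.4) to $H+t\Psi$ with $\Psi$ continuous. This gives $t\int\Psi\,d\pi\le\log\int e^{t\Psi}e^Hd\pi_0$ for all real $t$, with equality at $t=0$. The derivatives at $t=0$ must agree, so $\int\Psi\,d\pi=\int\Psi e^Hd\pi_0$. ∎

Taking $H=0$ shows that $\pi=\pi_0$ when $\ell=0$. In particular, on $\Omega_N$ the sample average of each continuous function tends to its integral.

**Lemma 5.6 (Extremal atoms).** *Let $\theta,\beta,R,E$ be as in Section 4.1, and let $N\to\infty$ along a subsequence with $X\in\Omega_N$. Call a sequence of atoms $v$ extremal if its frequencies lie outside $E$ modulo $N$ and $\langle\theta,v\rangle_X\to1$.*

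1. *We have $\limsup\max_v\langle\theta,v\rangle_X\le1$, where the maximum is over all atoms.*
2. *If $v$ is extremal, then $\Phi(\theta)=1$ and, for every continuous $\psi$,*
$$\langle v-R,\psi\rangle_X\to0,\qquad\|v-R\|_X^2\to\int\Lambda''(\beta\theta)>0.$$
3. *If $v,v'$ are extremal with frequencies $k'\ne\pm k$, then $\langle v-R,v'-R\rangle_X\to0$.*

*Proof.* We may pass to subsequences. So we assume that all the laws converge, and that each frequency or pair is either $L$-resonant for a fixed $L$ or *free*. Free means that for every $L$ it is eventually not $L$-resonant. For a single atom we apply Lemma 5.5 with $k'=0$ and ignore the last variable.

If $k$ is resonant, then $\pi=\pi_0$. By (3.1), $\langle\theta,v\rangle_X\le|\widehat\theta(\widetilde k)|+o(1)$. The limit is at most $1$, and it is strictly less than $1$ if $k\notin E$. Thus extremal sequences are free.

If $k$ is free, then $\pi_0$ is Lebesgue measure by (5.2). Put
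$$b(x,\varphi)=\beta\theta(x)\cos2\pi\varphi-\Lambda(\beta\theta(x)).$$
Then $\int e^b\,d\varphi=1$ for each $x$. Since $\beta\Phi(\theta)=1/\kappa+\int\Lambda(\beta\theta)$,
$$\int b\,d\pi=\frac1\kappa+\beta\big(\lim\langle\theta,v\rangle_X-\Phi(\theta)\big).$$
By (5.4) with $\ell=1$, we get $\lim\langle\theta,v\rangle_X\le\Phi(\theta)\le1$. This proves part 1.

For an extremal sequence both inequalities are equalities. Hence $\Phi(\theta)=1$, $\int b\,d\pi=1/\kappa$, and $d\pi=p_{\beta\theta(x)}(\varphi)\,dx\,d\varphi$. Given $x$, the variable $\cos2\pi\varphi$ has mean $R(x)$ and variance $\Lambda''(\beta\theta(x))$. This proves part 2.

For part 3, suppose first that the pair $(k,k')$ is free. Apply the equality case of Lemma 5.5 with $\ell=2$ and $H=b(x,\varphi)+b(x,\varphi')$. It shows that under $\pi$ the phases $\varphi,\varphi'$ are independent given $x$, which proves the claim.

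It remains to exclude a resonant pair. In that case $\ell=1$ is admissible. Each of $k,k'$ is free, so the $(x,\varphi)$ and $(x,\varphi')$ marginals of $\pi_0$ are Lebesgue measure. The equality case, applied twice, gives
$$\pi=e^{b(x,\varphi)}\pi_0=e^{b(x,\varphi')}\pi_0.$$
Thus $\theta(x)(\cos2\pi\varphi-\cos2\pi\varphi')$ vanishes $\pi_0$-almost everywhere, which means $\|\theta(v-v')\|_N\to0$.

On the other hand, put $w=\theta^2$. Expanding the square and using (3.1),
$$\|\theta(v-v')\|_N^2\ge\widehat w(0)-\big|\widehat w(\widetilde{k+k'})\big|-\big|\widehat w(\widetilde{k-k'})\big|-o(1).$$
Both representatives are nonzero. Their sum is congruent to $2k$ and $k$ is free, so along a subsequence one of them tends to infinity. The lower limit of the right side is then at least $\widehat w(0)-\max_{z\ne0}|\widehat w(z)|$. This is positive because $w$ is continuous, nonnegative and not identically zero. We have reached a contradiction. ∎

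### 5.5. Flat polynomials and hard fields

We use the following theorem of Spencer [Sp]. For any $n$ vectors in $[-1,1]^p$, $p\ge n$, some signed sum of them has supremum norm at most $C\sqrt{n\log(2p/n)}$.

**Lemma 5.7 (Flat signs).** *Let $L\ge1$, and let $\Gamma\subset\{k\in\mathbb Z^d:0<|k|\le L\}$ be symmetric with $n=|\Gamma|\ge\gamma L^d$. Let $w_k=w_{-k}\in[-1,1]$. There are signs $\sigma_k=\sigma_{-k}$ such that*
$$\Big\|\sum_\Gamma\sigma_ke_k\Big\|_\infty+\Big\|\sum_\Gamma\sigma_kw_ke_k\Big\|_\infty\le C_{d,\gamma}\sqrt n.$$

*Proof.* By Bernstein's inequality there is a set of $O_d(L^d)$ points $y$ on which every polynomial of degree at most $L$ attains at least half its supremum norm. Apply Spencer's theorem to the $n/2$ vectors $(\cos2\pi k\cdot y,\ w_k\cos2\pi k\cdot y)_y$, one for each pair $\pm k$. ∎

**Proposition 5.8 (Hard fields).** *Let $0<\delta<1$ and $5K\varepsilon\le\delta$. Let $\Gamma\subset\mathbb Z^d\setminus\{0\}$ be symmetric with $n\ge2$ elements, and let $\sigma=\sum_\Gamma\sigma_ke_k$ with signs $\sigma_k=\sigma_{-k}$. Suppose that $\|\sigma\|_\infty\le\sqrt\delta(1-\delta)n$, and put*
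$$F=1+a\sigma,\qquad a\sqrt n=5K\varepsilon/\delta. \tag{5.5}$$
*If $0<\kappa<(1-\delta)^3n$ and $m\le\lceil\kappa\log D\rceil$, then with high probability every minimizer of (P), for every $\tau_N\ge0$, satisfies $\|q-F\|_N>K\varepsilon\|F\|_2$.*

*Proof.* Set $Y=\sigma/((1-\delta)n)$ and $u=(\Lambda')^{-1}(Y)$. Since $Y^2\le\delta$, Lemma 5.1 gives
$$\int J(u)\le\frac{\|Y\|_2^2}{1-\delta}=\frac1{(1-\delta)^3n}<\frac1\kappa.$$
Enlarge the sample to $\lceil\kappa\log D\rceil$ points and apply Proposition 5.4. With high probability there is $\nu$ with $\nu=Y$ on $X$ and $\|\nu\|_A\le1+\delta/2$.

The function $1+(1-\delta)an\,\nu$ equals $F$ on $X$, so it is feasible for every tolerance. Every minimizer therefore satisfies $\|q\|_A\le1+(1-\delta/2)an$. For large $N$,
$$\sqrt{n+1}\,\|F-q\|_N\ge\langle1+\sigma,F-q\rangle_N\ge1+an-\|q\|_A\ge\frac{\delta an}2.$$
Hence $\|F-q\|_N\ge5K\varepsilon/(2\sqrt2)>\sqrt2K\varepsilon$, while $\|F\|_2\le\sqrt2$. ∎

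### 5.6. Sampling theorems

*Proof of Theorem 4.2.*

**Step 1: an upper bound for the minimum.** Take a pair $(Q_0,\rho_0)$ from Lemma 5.3, and fix $0<\delta<1$. Apply Proposition 5.4 to $u=c\beta\theta$ with $c<1$ close to $1$. For any $\delta'>0$ this gives, with high probability, a function $\nu$ with $\|\nu\|_A\le1+\delta'$ and $\max_X|\nu-R|\le\delta'$. The function $q'=(1-\delta)(Q_0+\rho_0\nu)+\delta F$ satisfies
$$\|F-q'\|_X\le(1-\delta)(\tau+\rho_0\delta'+o(1)),\qquad\|q'\|_A\le V+\rho_0\delta'+\delta\|F\|_A.$$
It is feasible with high probability when $\delta'$ is small in terms of $\delta$. So the minimum is at most $V+o(1)$ in probability.

Shrink $\Omega_N$, keeping $\mathbb P(\Omega_N)\to1$, so that this bound and $\tau_N\to\tau$ hold uniformly on it. Take any subsequence of $N$, samples $X\in\Omega_N$, and minimizers $q$. It suffices to show that $\|q\|_A\to V$, and that $\|q-Q\|_N\to0$ along a further subsequence for some $Q\in\mathcal Q$.

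**Step 2: the residual and the active atoms.** Write $q=\sum c_iv_i$ as in (3.2). By feasibility, Cauchy–Schwarz, and Lemma 5.6(1),
$$V-o(1)\le\langle\theta,F\rangle_X-\langle\theta,F-q\rangle_X=\sum_ic_i\langle\theta,v_i\rangle_X\le(1+o(1))\sum_ic_i\le V+o(1).$$
Thus $\|q\|_A\to V$ and $\langle\theta,F-q\rangle_X\to\tau\|\theta\|_2$. Since $\|F-q\|_X\le\tau+o(1)$, expanding the square gives
$$\|F-q-\mu\theta\|_X\to0. \tag{5.6}$$
The same chain gives $\sum c_i|1-\langle\theta,v_i\rangle_X|\to0$. Hence there is $\eta_N\to0$ such that the atoms with $\langle\theta,v_i\rangle_X<1-\eta_N$ have total weight $o(1)$. Discard them.

At most $|E|$ of the remaining atoms have frequency in $E$. Along a subsequence their weights and phases converge, and each limiting atom $v$ satisfies $\langle\theta,v\rangle=1$. Their weighted sum therefore converges uniformly to a polynomial $Q$ with $\langle\theta,Q\rangle=\|Q\|_A$.

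Let $I$ index the other remaining atoms, and assume that $\sum_Ic_i\to\rho$. Then, uniformly on $G_N$,
$$q=Q+\sum_{i\in I}c_iv_i+o(1).$$

**Step 3: the high frequencies vanish in mean square.** Every sequence of atoms chosen from $I$ is extremal. The limits in Lemma 5.6 therefore hold uniformly over atoms, and over pairs of distinct atoms, in $I$. If $\rho>0$, that lemma also gives $\Phi(\theta)=1$. Put
$$Z=\sum_{i\in I}c_i(v_i-R),\qquad\psi=F-\mu\theta-Q-\rho R.$$
The function $\psi$ is continuous and independent of $N$. By (5.6), $\|Z-\psi\|_X\to0$, while $\langle Z,\psi\rangle_X\to0$ by Lemma 5.6(2). It follows that $\psi=0$. Thus $Q\in\mathcal Q$ and $\|Z\|_X\to0$.

Since $\sum c_i$ is bounded, parts 2 and 3 of Lemma 5.6 give
$$\|Z\|_X^2=\Big(\int\Lambda''(\beta\theta)\Big)\sum_{i\in I}c_i^2+o(1).$$
So $\sum_Ic_i^2\to0$. By orthogonality on the full grid, $\|\sum_Ic_iv_i\|_N^2\le\sum_Ic_i^2$. Hence $\|q-Q\|_N\to0$. ∎

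*Proof of Theorem 4.4.* We have $\|\widehat{\theta_0}\|_\infty=1$, $\langle\theta_0,S\rangle=\|S\|_A>0$ and $\lambda\|\theta_0\|_2=\tau$. For every real $\psi\in L^2$ with $\|\widehat\psi\|_\infty\le1$,
$$\langle\psi,F\rangle-\tau\|\psi\|_2=\langle\psi,S\rangle+\big(\lambda\langle\psi,\theta_0\rangle-\tau\|\psi\|_2\big)\le\|S\|_A,$$
with equality exactly when $\psi=\theta_0$.

If $\kappa>\kappa_*$, then $\Phi(\theta_0)<1$ by (4.5). So $\theta=\theta_0$, $\mu=\lambda$, $\rho=0$ and $\mathcal Q=\{S\}$. Theorem 4.2 gives part 1.

If $\kappa<\kappa_*$, then $\Phi(\theta_0)>1$, because the infimum in (4.2) is attained. So $\theta\ne\theta_0$ and $V<\|S\|_A$. Every $Q\in\mathcal Q$ has $\|Q\|_A\le V$, and therefore
$$\|F-Q\|_2\ge\frac{\langle\theta_0,F-Q\rangle}{\sqrt s}\ge\tau+\frac{\|S\|_A-V}{\sqrt s}.$$
Theorem 4.2 gives part 2.

Taking $\beta=2/s$ in (4.5) and using (5.1) gives $\kappa_*<s$. Finally, $\|\theta_0\|_A\ge\|\theta_0\|_2^2=s$, so
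$$\|F\|_A=\|S\|_A+\lambda\|\theta_0\|_A\ge(\|F\|_2-\tau)+\tau\sqrt s.$$
This rearranges to the second inequality in (4.6). ∎

*Proof of Theorem 4.5.* Let $\Gamma\subset E$ be symmetric with $n\ge2$ elements, and put $y=n^{-1}\sum_\Gamma\widehat\theta(k)e_k$. This is a real nonconstant polynomial with $|y|\le1$, so $|y|<1$ almost everywhere. Also $\langle\theta,y\rangle=1$. From $\Phi(\theta)\le1$ and (5.1),
$$\frac1\kappa\le\beta-\int\Lambda(\beta\theta)\le-\int\log(1-y^2)=\sum_{j\ge1}\frac1j\int y^{2j}. \tag{5.7}$$

If $E$ contains some $k\ne0$, take $\Gamma=\{\pm k\}$. Then $y$ is a cosine and the right side equals $\log4$. Hence $\kappa<1/\log4$ forces $E\subset\{0\}$.

If $|E|\ge2$, take $\Gamma=E$. Expanding the power shows that $\int y^{2j}$ is at most the probability that $2j$ independent uniform elements of $E$ sum to zero. We use a special case of Kesten's inequality [Ke]: a sum of $p$ independent variables, each uniform on the same $n\ge2$ real numbers, takes any given value with probability at most $C/(n\sqrt p)$, where $C$ is absolute. Embedding $\mathbb Z^d$ additively in $\mathbb R$, we obtain $\int y^{2j}\le C/(n\sqrt j)$. Then (5.7) gives $|E|\le C_0\kappa$. Since every $Q\in\mathcal Q$ has spectrum in $E$, the first two assertions follow.

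If $\tau<\|F-\widehat F(0)\|_2$, then $S$ is nonconstant. For every $\kappa>\kappa_*$ we have $\theta=\theta_0$, so $E=\{k:|\widehat F(k)|\ge\lambda\}$, and this set contains a nonzero frequency. Letting $\kappa\downarrow\kappa_*$ in the two bounds just proved gives (4.7). ∎

*Proof of Corollary 4.7.* Apply Theorems 4.2, 4.4 and 4.5 with $\kappa=\kappa_0e^{-at}$. Since $H_tf$ has mean zero, its distance from every constant is at least $\|H_tf\|_2$. ∎

*Proof of Theorem 4.9.* The classes in parts 1–3 lie in $A(\mathbb T^d)$ by Cauchy–Schwarz.

**Upper bounds.** Normalize $\|F\|_2=1$, so that $\tau=\varepsilon$. By Theorem 4.4, $B(\mathcal F,\varepsilon)\le\sup_{F\in\mathcal F}s$. For part 4 we use (4.6). For the other parts, suppose that $\sum_{|k|>L}|\widehat F(k)|^2\le\delta\varepsilon^2$ with $0<\delta<1$. The equation defining $\lambda$ then gives
$$s\le\frac{\#\{k\in\mathbb Z^d:|k|\le L\}}{1-\delta}.$$

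For heat snapshots the tail is at most $M^2e^{-8\pi^2tL^2}$, so we may take $4\pi^2tL^2=\log(M/(\varepsilon\sqrt\delta))$. This gives $s\le(1+o(1))n_t(\varepsilon)/(1-\delta)$, and $\delta$ is arbitrary.

In parts 2 and 3, Parseval's identity for the third derivatives of $f$ bounds the tail by $CM^2L^{-8}$ and $CM^2L^{-6}$, respectively. Take $\delta=1/2$ and $L\asymp\varepsilon^{-1/4}$ or $L\asymp\varepsilon^{-1/3}$.

**Lower bounds.** In each case we choose a symmetric set $\Gamma\subset\{0<|k|\le L\}$ of size $n\ge\gamma L^d$, where $L\to\infty$ as $\varepsilon\to0$. We take the signs from Lemma 5.7. For fixed $\delta$ and small $\varepsilon$, the hypotheses of Proposition 5.8 hold. Consequently $B(\mathcal F,\varepsilon)\ge(1-\delta)^3n$, with failure for every tolerance, provided that the field (5.5) belongs to $\mathcal F$. We check this in each case, using $\|F\|_2\ge1$.

*Heat snapshots.* Take $\Gamma=\{0<|k|\le L\}$ with $4\pi^2tL^2=(1-\delta)\log(1/\varepsilon)$. Then $F=H_tf$ for $f=1+a\sum_\Gamma\sigma_ke^{4\pi^2t|k|^2}e_k$, and
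$$\|f-1\|_{C^2}\le CL^2an\,\varepsilon^{-(1-\delta)}\le C_{K,\delta}L^2\sqrt n\,\varepsilon^\delta\to0.$$
Thus $F\in\mathcal F$ for small $\varepsilon$. Here $n\sim(1-\delta)^{d/2}n_t(\varepsilon)$, and letting $\delta\to0$ gives the sharp constant.

In the remaining cases take $\delta=1/2$.

*Wave snapshots.* Put $\eta=\min(t,1)/4$ and
$$\Gamma=\{k\in\mathbb Z^3:0<|k|\le L,\ |\sin2\pi t|k||\ge\eta/2\}.$$
We claim that $|\Gamma|\ge\gamma_tL^3$ for large $L$. There are at least $c_tL^3$ lattice points with $L/2\le|k|\le L-1$ and $2tk_1/|k|\in[\eta,2\eta]$. For each of them put $k^+=k+(1,0,0)$. Then
$$2t|k^+|-2t|k|=2tk_1/|k|+O(t/L)\in[\eta/2,\,3/4].$$
So one of $2t|k|$ and $2t|k^+|$ is at distance at least $\eta/4$ from $\mathbb Z$, and the corresponding point lies in $\Gamma$. Each point of $\Gamma$ arises at most twice, which proves the claim.

Now $F=U_tf$ for
$$f=\frac1t+a\sum_\Gamma\sigma_k\frac{2\pi|k|}{\sin2\pi t|k|}\,e_k.$$
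The multipliers in this sum have modulus at most $4\pi L/\eta$. Use them, divided by this bound, as the weights in Lemma 5.7. Bernstein's inequality gives
$$\|f-1/t\|_{C^3}\le C_tL^4a\sqrt n=10C_tKL^4\varepsilon.$$
This is at most $M-1/t$ when $L=c\,\varepsilon^{-1/4}$ with $c$ small. Hence $F\in\mathcal F$ and $n\asymp\varepsilon^{-3/4}$.

*Initial data.* With $\Gamma=\{0<|k|\le L\}$ we have $\|F-1\|_{C^3}\le CKL^3\varepsilon$. Take $L=c\,\varepsilon^{-1/3}$ with $c$ small. Then $F\in\mathcal F$ and $n\asymp\varepsilon^{-1}$.

*Bounded Fourier ratio.* With $\Gamma=\{0<|k|\le L\}$ we have $FR(F)\le1+an=1+10K\varepsilon\sqrt n$. Take the largest integer $L$ for which this is at most $r$. Then $n\sim(r-1)^2/(10K\varepsilon)^2$, which completes the proof. ∎
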